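# The Uncountable Models of Generalized HyperLTL with Stuttering and Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regaud and Zimmermann proved that every satisfiable sentence of generalized HyperLTL with stuttering and contexts has a countable model. We study how far this theorem can be reversed: how many traces must a model have to guarantee a model with continuum many traces?

For HyperLTL with two universal quantifiers, $\aleph_2$ traces suffice, while an explicit sentence has a model of size $\aleph_1$ and no larger one. For any number of universal quantifiers, $\aleph_\omega$ traces suffice. Under Martin's axiom with a large continuum, stuttering alone or contexts alone destroy these bounds: every $\aleph_\alpha$ below the continuum with $\alpha$ computable is the largest model size of a sentence with two universal quantifiers. In ccc extensions of models of GCH, this is optimal even for the full logic.

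## 1 Introduction

Hyperlogics specify relations between the execution traces of a system. HyperLTL [6] does so by putting trace quantifiers in front of an LTL formula, which is evaluated on all quantified traces in lockstep. Its extensions by stuttering (HyperLTL$_S$) and by contexts (HyperLTL$_C$) let traces advance at different speeds [5]. The logic GHyLTL$_{S+C}$ combines both with past operators and unrestricted quantification [4]. Many security policies, noninterference among them, need only two universal quantifiers.

Regaud and Zimmermann [17] showed that asynchrony does not affect how small a model can be. As for HyperLTL [7], every satisfiable GHyLTL$_{S+C}$ sentence has a countable model, and this puts satisfiability in $\Sigma^1_1$. They attribute the much higher complexity of model-checking to uncountable sets of traces.

Their theorem is the downward half of a Löwenheim–Skolem theorem. We ask for the upward half. A finite transition system has either countably many traces or $\mathfrak c=2^{\aleph_0}$ many, so one might expect every sentence with an uncountable model to have one of size $\mathfrak c$. Define the *Hanf number* of a class of sentences as the least cardinal $\kappa$ such that each of its sentences with a model of size at least $\kappa$ has a model of size $\mathfrak c$. The expectation is then that the Hanf number is $\aleph_1$.

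First, we show that this expectation is equivalent to the continuum hypothesis, already for HyperLTL with two universal quantifiers. One such sentence has a model of size $\aleph_1$ and no larger one. This example is extremal: if a sentence of this form has a model of size $\aleph_2$, then it has a perfect model, which has size $\mathfrak c$. For arbitrary universal HyperLTL sentences, size $\aleph_\omega$ suffices.

Then, we turn to asynchrony. Under Martin's axiom (MA), two universal quantifiers with stuttering or with contexts reach every $\aleph_\alpha<\mathfrak c$ with $\alpha$ computable. We prove a matching upper bound for all of GHyLTL$_{S+C}$ under the following hypothesis.

> **(H)** The universe is a ccc forcing extension of a model of GCH.

Table 1 collects the results, where $\omega_1^{CK}$ is the least noncomputable ordinal. All its assumptions hold simultaneously in the usual model of MA with $\mathfrak c=\aleph_{\omega_1+1}$ [11].

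**Table 1.** Hanf numbers. Each row assumes that $\mathfrak c$ is at least the cardinal shown. The last two columns list further assumptions beyond ZFC.

| Sentences | Hanf number | Lower bound | Upper bound |
|---|---|---|---|
| $\forall^2$ HyperLTL | $\aleph_2$ | none | none |
| $\forall^*$ HyperLTL | $\aleph_\omega$ | MA | none |
| $\forall^2$ HyperLTL$_S$, $\forall^2$ HyperLTL$_C$ | $\aleph_{\omega_1^{CK}}$ | MA | (H) |
| HyperLTL, HyperLTL$_S$, HyperLTL$_C$, GHyLTL$_{S+C}$ | $\aleph_{\omega_1^{CK}}$ | none | (H) |

Earlier cardinality results for hyperlogics concern smallest models [7, 8, 9, 17]. The closest work on large ones is in set theory. Shelah [19] constructed an $F_\sigma$ relation with an uncountable clique but no perfect one. Under MA and $\mathfrak c>\aleph_{\omega_1}$, he obtained Borel examples with cliques of size $\aleph_\alpha$ for countable $\alpha$; see also [12, 13]. Lemma 2 shows that the first phenomenon occurs for an LTL-definable relation, and Lemma 4 shows that for $\omega$-regular relations it stops at $\aleph_1$. Kuske [15], building on [1], proved that every uncountable $\omega$-automatic graph has a clique *or an anticlique* of size $\mathfrak c$. Here, we must obtain a clique, which requires a different partition argument.

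Shelah [19] also determined the Hanf number of $L_{\omega_1\omega}$ below the continuum in terms of a splitting rank. Lemmas 7, 8, 12 and 13 are effective versions of his arguments, in the spirit of Hanf numbers for admissible fragments [2]. The new step for asynchronous logics is Lemma 9, which realizes such relations with two universally quantified traces and no auxiliary ones.

## 2 Preliminaries

We work in ZFC and write $[n]=\{1,\dots,n\}$. Each sentence comes with a finite set $\mathrm{AP}$ of propositions, and its models are nonempty sets of traces in $(2^{\mathrm{AP}})^\omega$. The factor of a trace $\sigma$ from position $i$ to position $j-1$ is $\sigma[i,j)$. A set of traces is *perfect* if it is nonempty, closed, and has no isolated points. Perfect sets have size $\mathfrak c$.

**The logics.** We use the semantics of [17]. Formulas of GHyLTL$_{S+C}$ are built from atoms $p_x$ using Boolean connectives, trace quantifiers, contexts $\langle C\rangle$, and the operators $\mathbf X_\Gamma,\mathbf U_\Gamma,\mathbf Y_\Gamma,\mathbf S_\Gamma$. Here, $\Gamma$ is a finite set of formulas of LTL with past.

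A quantifier binds a variable to a trace of the model and sets its pointer to $0$. The $\Gamma$-changepoints of a trace are $0$ and the positions where a formula of $\Gamma$ changes its truth value. If there are only finitely many, all later positions are changepoints too. One step of a future (past) operator moves the pointer of each variable in the current context to the next (previous) $\Gamma$-changepoint of its trace. A past step is impossible if one of these pointers is $0$. The operator $\langle C\rangle$ makes $C$ the current context, which initially contains all variables.

HyperLTL consists of the prenex, past-free sentences without contexts in which every $\Gamma$ is empty. We omit empty subscripts. HyperLTL$_S$ also allows past-free subscripts, and HyperLTL$_C$ allows contexts instead. A $\forall^k$ sentence has $k$ universal quantifiers followed by a quantifier-free body, and $\forall^*$ allows any $k$.

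**Types.** Let $\psi$ be a HyperLTL body with $k$ variables, and view $k$-tuples of words of equal length as single words. Since $\psi$ defines an $\omega$-regular language, there is a morphism $h$ from nonempty finite words to a finite semigroup such that the truth of $\psi$ on $u_0u_1\cdots$ depends only on the sequence of *types* $h(u_0),h(u_1),\dots$. The transition profiles of a Büchi automaton give such a morphism. We call the sequence *accepting* if $\psi$ holds.

Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. For a $k$-tuple $\bar\sigma$ of traces, put
$$h_{i,j}(\bar\sigma)=h(\bar\sigma[i,j)),\qquad t_i(\bar\sigma)=\lim_{j\to\mathcal U}h_{i,j}(\bar\sigma),\qquad s(\bar\sigma)=t_0(\bar\sigma),\qquad e(\bar\sigma)=\lim_{i\to\mathcal U}t_i(\bar\sigma).$$
A position $i\ge1$ *settles* $\bar\sigma$ if $t_i(\bar\sigma)=e(\bar\sigma)$. This holds for $\mathcal U$-most $i$.

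**Remark 1.** If $i$ settles $\bar\sigma$, we can successively choose settling positions $i=i_0<i_1<\cdots$ with $h_{i_n,i_{n+1}}=e$. So, if $\bar\sigma$ satisfies $\psi$, then $h_{0,i},e,e,\dots$ is accepting. Choosing $i$ with $h_{0,i}=s$ shows that $s,e,e,\dots$ is accepting. It also gives $se=s$, because $t_0=h_{0,i}t_i$.

**Set theory.** For forcing, Fodor's lemma, the $\Delta$-system lemma and the Erdős–Rado theorem, see [11]. MA states that for every ccc partial order and fewer than $\mathfrak c$ dense sets, some filter meets them all. For sets of ordinals, $A<B$ means that every element of $A$ is below every element of $B$. We also need a classical counting argument.

**Lemma 1.** *Let $\kappa$ be infinite, and let $|D(x)|<\kappa$ for all $x\in X$. If all distinct $x,y\in X$ satisfy $x\in D(y)$ or $y\in D(x)$, then $|X|\le\kappa$.*

*Proof.* Otherwise, take $Y\subseteq X$ of size $\kappa$ and $z\in X$ outside $Y\cup\bigcup_{y\in Y}D(y)$. Then $Y\subseteq D(z)$, a contradiction. ∎

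## 3 "Large" Models for $\forall^2$ HyperLTL

In this section, we prove the first row of Table 1, beginning with the example. Over $\mathrm{AP}=\{p,q\}$, let
$$\mathit{sub}(x,y)=(p_x\to p_y)\wedge(q_x\to q_y),\qquad \mathit{conf}(x,y)=(p_x\wedge q_y)\vee(q_x\wedge p_y).$$
Let $\varphi_{\mathrm{gap}}$ be the sentence
$$\forall x.\forall y.\ \big[\mathbf G(\mathit{sub}(x,y)\wedge \mathit{sub}(y,x))\leftrightarrow\neg\mathbf F\,\mathit{conf}(x,y)\big]\wedge\big[\mathbf{FG}\,\mathit{sub}(x,y)\vee\mathbf{FG}\,\mathit{sub}(y,x)\big].$$
It says that two traces conflict somewhere exactly if they are distinct, and that one of them is eventually contained in the other.

**Lemma 2.** *The sentence $\varphi_{\mathrm{gap}}$ has a model of size $\aleph_1$, no larger model, and no uncountable Borel model.*

*Proof.* Hausdorff [10] constructed pairs of disjoint sets $A_\xi,B_\xi\subseteq\mathbb N$, for $\xi<\omega_1$, with the following properties:

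- $A_\xi\setminus A_\eta$ and $B_\xi\setminus B_\eta$ are finite whenever $\xi<\eta$.
- $\{\xi<\eta\mid A_\eta\cap B_\xi\subseteq\{0,\dots,k-1\}\}$ is finite for all $\eta$ and $k$.

We thin this family out in the standard way. Taking $k=0$, Fodor's lemma gives an uncountable $I\subseteq\omega_1$ such that $A_\eta\cap B_\xi\ne\emptyset$ for all $\xi<\eta$ in $I$. For $\xi\in I$, take the trace with $p$ on $A_\xi$ and $q$ on $B_\xi$. These traces are distinct and form a model.

Now let $\mathcal L$ be any model. For $\tau\in\mathcal L$, let $D(\tau)$ consist of the traces of $\mathcal L$ that are eventually contained in $\tau$. Suppose $\sigma,\sigma'\in\mathcal L$ agree before position $n$ and are contained in $\tau$ from $n$ on. Neither $\sigma$ nor $\tau$ conflicts with itself, so $\sigma$ and $\sigma'$ do not conflict, and thus $\sigma=\sigma'$. Hence, $D(\tau)$ is countable, and Lemma 1 gives $|\mathcal L|\le\aleph_1$.

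An uncountable Borel model $\mathcal L$ would carry an atomless probability measure. By Fubini's theorem, the Borel relation $\sigma\in D(\tau)$ and its converse would be null. But together they cover $\mathcal L^2$. ∎

For the upper bound, we grow a perfect tree by splitting one branch at a time. In a model of $\varphi_{\mathrm{gap}}$, the obstacle is that a branch cannot split while it is contained in another one. The next lemma uses $\aleph_2$ to find room for a split in the *middle* of a homogeneous set. It is related to the partition relations of [3], but needs no assumption on cardinal arithmetic.

**Lemma 3.** *Let $c$ color the pairs from $\omega_2$ with finitely many colors, and let $m\ge1$. There are a color $\gamma$ and subsets $A<Y<B$ of $\omega_2$ with $|A|=|B|=m$ such that*

1. *for every $y\in Y$, all pairs from $A\cup\{y\}\cup B$ have color $\gamma$, and*
2. *every partition of $Y$ into countably many pieces has a piece containing a pair of color $\gamma$.*

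*Proof.* We first choose a candidate for $A$ in every relevant color. Take $W\subseteq\omega_2$ of size $\aleph_2$ such that the set $C$ of colors occurring in $W$ is minimal. Let $W'\subseteq W$ have size $\aleph_2$, and let $\gamma\in C$. Then some $x\in W'$ has $\aleph_2$ many $y>x$ in $W'$ with $c(x,y)=\gamma$. Otherwise, a recursion of length $\omega_2$ would yield a subset of size $\aleph_2$ omitting $\gamma$.

Starting with $W'=W$, pick such an $x$ and replace $W'$ by the set of these $y$. Do this $m$ times for each $\gamma\in C$. We obtain $\gamma$-homogeneous sets $A_\gamma$ of size $m$ and a set $Z\subseteq W$ of size $\aleph_2$ above them, such that $c(x,z)=\gamma$ for all $x\in A_\gamma$ and $z\in Z$.

Call a set *$0$-large* if it is nonempty. Call it *$(n+1)$-large* if it contains $n$-large sets $K_\xi$, for $\xi<\omega_1$, with $K_\xi<K_\eta$ whenever $\xi<\eta$. By induction on $n$:

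- every countable partition of an $n$-large set has an $n$-large piece, and
- every unbounded subset of $\omega_2$ has a bounded $n$-large subset.

Call $D\subseteq C$ *avoidable* if there is an $r\ge2$ such that, for every $n$, some $n$-large subset of $Z$ has no homogeneous $r$-element set of a color in $D$. The empty set is avoidable. Fix a maximal avoidable $D$ and a witness $r$. Call a subset of $Z$ *lean* if it has no homogeneous $r$-element set of a color in $D$. By maximality, there is an $n$ such that
$$\text{every lean $n$-large set contains a pair of each color in } C\setminus D.\tag{$*$}$$

Let $Z_0$ be lean and $(n+1)$-large. Given an $(n+1)$-large $Z_{i-1}$, let $Y_i$ be the first of its $\omega_1$ many $n$-large sets. The subsets of $Y_i$ that are not $n$-large form a proper ideal, so some ultrafilter $\mathcal V_i$ on $Y_i$ contains only $n$-large sets. The part of $Z_{i-1}$ above $Y_i$ is still $(n+1)$-large. It therefore has an $(n+1)$-large subset $Z_i$ for which a single color $\gamma_i$ satisfies
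$$\{y\in Y_i\mid c(y,z)=\gamma_i\}\in\mathcal V_i\quad\text{for all }z\in Z_i.$$

Choose $i_1<\dots<i_{m+r}$ with the same color $\gamma=\gamma_{i_j}$. For $j=m+r,\dots,1$, choose $y_j\in Y_{i_j}$ with $c(y_j,y_{j'})=\gamma$ for all $j'>j$. This is possible because these $y_{j'}$ lie in $Z_{i_j}$, so the candidates for $y_j$ form a set in $\mathcal V_{i_j}$.

The $y_j$ form a $\gamma$-homogeneous subset of the lean set $Z_0$, so $\gamma\in C\setminus D$. Let $A=A_\gamma$, let $B$ consist of the last $m$ of the $y_j$, and let $Y$ be the set of candidates for $y_1$. Item 1 holds by construction. Since $Y$ is lean and $n$-large, Item 2 follows from $(*)$. ∎

**Lemma 4.** *Every $\forall^2$ HyperLTL sentence with a model of size at least $\aleph_2$ has a perfect model.*

*Proof.* Replace the body $\psi(x,y)$ by $\psi(x,y)\wedge\psi(y,x)\wedge\psi(x,x)\wedge\psi(y,y)$. It now suffices to find a perfect set in which any two distinct traces satisfy the body in one of the two orders.

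Choose distinct traces $\sigma_\xi$, for $\xi<\omega_2$, from the model such that $s(\sigma_\xi,\sigma_\xi)=s'$ and $e(\sigma_\xi,\sigma_\xi)=e'$ do not depend on $\xi$. Color $\xi<\eta$ by $(s(\sigma_\xi,\sigma_\eta),e(\sigma_\xi,\sigma_\eta))$. One color $(s,e)$ satisfies Lemma 3 for infinitely many $m$, and hence for all $m$. By Remark 1, we have $se=s$ and $s'e'=s'$, and $s,e,e,\dots$ is accepting.

A *stage* is a list $u_1,\dots,u_n$ of distinct words of equal length with $h(u_a,u_a)=s'$ for all $a$ and $h(u_a,u_b)=s$ for all $a<b$. A suitable prefix of $\sigma_0$ forms a stage with one word. We show how to split any word $u_k$ of a stage.

Take $A<Y<B$ from Lemma 3 for $m=n$. Keep only $k-1$ elements of $A$ and $n-k$ elements of $B$. For each $y\in Y$, choose a position $i_y$ with $h_{0,i_y}(\sigma_y,\sigma_y)=s'$ that settles all pairs of traces indexed by $A\cup\{y\}\cup B$, including the diagonal pairs. Partition $Y$ according to the finite word $\sigma_y[0,i_y)$. Some piece contains a pair $y<y'$ of color $(s,e)$. Put $i=i_y=i_{y'}$.

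Let $\tau_1,\dots,\tau_{n+1}$ be the traces indexed by $A\cup\{y,y'\}\cup B$, in increasing order. Choose $j>i$ such that

- $h_{i,j}=t_i$ on all pairs of these traces,
- $h_{0,j}(\sigma_y,\sigma_{y'})=s$, and
- $\sigma_y[i,j)\ne\sigma_{y'}[i,j)$.

Each requirement holds for $\mathcal U$-most $j$. Append $\tau_a[i,j)$ to the $a$-th word of the list $u_1,\dots,u_k,u_k,\dots,u_n$. The appended blocks have type $e'$ on the diagonal, and type $e$ on every pair $a<b$ other than $(k,k+1)$. The two extensions of $u_k$ are distinct, and their pair has type
$$s'\cdot h_{i,j}(\sigma_y,\sigma_{y'})=h_{0,j}(\sigma_y,\sigma_{y'})=s,$$
because $\sigma_y$ and $\sigma_{y'}$ agree before $i$. So the new list is a stage.

Iterate this so that every word has a descendant that is split. The limit traces form a perfect set. Any two of them, in their left-to-right order, have type $s$ at the stage where they separate, and all their later blocks have type $e$. Hence, they satisfy the body. ∎

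The proof uses only that the body is $\omega$-regular. Together, Lemmas 2 and 4 give the main result of this section.

**Theorem 1.** *A $\forall^2$ HyperLTL sentence without a perfect model has only models of size at most $\aleph_1$, and $\varphi_{\mathrm{gap}}$ attains this bound. In particular, $\varphi_{\mathrm{gap}}$ has a model of size $\mathfrak c$ if and only if the continuum hypothesis holds.*

## 4 "Large" Models for $\forall^*$ HyperLTL

Next, we allow any number of universal quantifiers. The lower bound uses Kuratowski's theorem [14]. For $n\ge1$, it states that $|X|\le\aleph_n$ if and only if there is a map $F$ from the $n$-element subsets of $X$ to countable subsets of $X$ such that every $(n+1)$-element set $w\subseteq X$ contains a $\xi$ with $\xi\in F(w\setminus\{\xi\})$.

**Lemma 5.** *For every $n\ge1$, some $\forall^{n+2}$ HyperLTL sentence has no model larger than $\aleph_n$, and has a model of size $\aleph_n$ if MA holds and $\aleph_n<\mathfrak c$.*

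*Proof.* Over $\{p,q\}$, let $\mathit{all}=\bigwedge_{i\le n}p_{z_i}$. Say that $z_1,\dots,z_n$ *dominate* $x$ if $\mathbf{FG}(\mathit{all}\to\neg q_x)$ holds. The sentence states the following.

1. Among any $n+1$ distinct traces, one is dominated by the others.
2. If $z_1,\dots,z_n,x,x'$ are distinct and the $z_i$ dominate both $x$ and $x'$, then $\mathbf F(\mathit{all}\wedge\neg(q_x\leftrightarrow q_{x'}))$.

By Item 2, any further trace $x$ dominated by given $z_i$ is determined by the finite set of positions satisfying $\mathit{all}\wedge q_x$. So there are only countably many such traces, and Kuratowski's theorem gives the upper bound.

For the model, fix a Kuratowski map $F$ on $\omega_n$ with $F(S)\cap S=\emptyset$ for all $S$. A *request* is a pair $(S,\xi)$ with $|S|=n$ and $\xi\notin S$. A position *serves* it if $p$ holds there in all words indexed by $S$ and $q$ holds in the word indexed by $\xi$.

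A condition is a family $(u_\xi)_{\xi\in w}$ of finite words of equal length, indexed by a finite $w\subseteq\omega_n$. We require that for all $n$-element $S\subseteq w$ and distinct $\xi,\xi'\in w\cap F(S)$, some position serves exactly one of $(S,\xi)$ and $(S,\xi')$. The condition *forbids* all requests $(S,\xi)$ with $S\subseteq w$ and $\xi\in w\cap F(S)$. An extension may add words and prolong the existing ones, but no new position may serve a request forbidden by the original condition.

Consider conditions of equal length on $w$ and $w'$ that agree on $R=w\cap w'$. Assume $F(S)\cap(w\cup w')\subseteq R$ for all $n$-element $S\subseteq R$. Take their union and add any finite number of further words. For every request $(S,\xi)$ over the resulting index set that neither condition forbids, append a position with $p$ exactly on $S$ and $q$ exactly on $\xi$. This position serves no other request.

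The result is a condition. Indeed, if $(S,\xi)$ and $(S,\xi')$ are both forbidden, then the assumption implies that one of the two conditions forbids both, so an old position separates them. Otherwise, a new position does. Thus, the two conditions are compatible.

Among uncountably many conditions, uncountably many have equal length, form a $\Delta$-system with some root $R$, and agree on $R$. Since each $F(S)$ is countable, the assumption holds after discarding countably many of them. So the order is ccc.

Applying the construction to two copies of one condition shows that we can densely add any index, and serve any request with $\xi\notin F(S)$ arbitrarily late. We can also separate any two words by appending a position without $p$. A filter meeting these $\aleph_n$ dense sets yields distinct traces, indexed by $\omega_n$, in which $S$ dominates $\xi\notin S$ exactly if $\xi\in F(S)$. They satisfy Items 1 and 2. ∎

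The upper bound relies on a theorem of Shelah [18]. The following form is obtained by unfolding the rank in his equality $\lambda_\omega(\aleph_0)=\aleph_\omega$ [19, Definition 1.1, Claim 1.2(2) and Conclusion 1.8(3)].

> Color the finite repetition-free tuples over a set of size $\aleph_\omega$ with countably many colors. Let $j_n\in[n]$ for $1\le n<N$. Then there are distinct $a_1,\dots,a_N$ such that, for each $n<N$, replacing $a_{j_n}$ by $a_{n+1}$ in $(a_1,\dots,a_n)$ preserves the color.

**Lemma 6.** *Every $\forall^k$ HyperLTL sentence with a model of size at least $\aleph_\omega$ has a perfect model.*

*Proof.* By recursion on $|F|$, choose a position $i(F)$ for each finite nonempty subset $F$ of the model such that

- $i(F)$ settles all $k$-tuples over $F$,
- the traces in $F$ have distinct prefixes of length $i(F)$, and
- for every nonempty $F'\subsetneq F$, we have $i(F')<i(F)$ and $h_{i(F'),i(F)}=e$ on all $k$-tuples over $F'$.

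Again, $\mathcal U$-most positions qualify. Color a tuple enumerating $F$ by its list of prefixes of length $i(F)$ and by the table of $e$-values of the $k$-tuples formed from its entries.

Fix a sequence $j_n\in[n]$ in which every positive integer occurs infinitely often. It defines a tree with nodes $[n]$ on level $n$. On level $n+1$, the parent of $n+1$ is $j_n$, and the parent of any other node $a$ is $a$.

For a given $N$, take $\sigma_1,\dots,\sigma_N$ from Shelah's theorem. Put $i_0=0$ and $i_n=i(\{\sigma_1,\dots,\sigma_n\})$, and label node $a$ on level $n$ by $\sigma_a[i_{n-1},i_n)$. As $\sigma_{n+1}$ and $\sigma_{j_n}$ always agree before $i_n$, the path to this node spells $\sigma_a[0,i_n)$. For a $k$-tuple $\bar a$ of nodes on level $n$, let $H_n(\bar a)$ be the type of its labels and $E_n(\bar a)$ the $e$-value of the corresponding traces. Then:

1. Siblings have different labels.
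2. If $\bar a_1,\dots,\bar a_n=\bar a$ are the ancestor tuples of $\bar a$, then $H_1(\bar a_1),\dots,H_n(\bar a_n),E_n(\bar a),E_n(\bar a),\dots$ is accepting.
3. If $\bar a$ on level $n+1$ has parent tuple $\bar b$ and does not contain both $j_n$ and $n+1$, then $H_{n+1}(\bar a)=E_{n+1}(\bar a)=E_n(\bar b)$.

Item 2 is Remark 1. For Item 3, the traces of $\bar a$ all occur in $(\sigma_1,\dots,\sigma_n)$, or all occur in the tuple obtained by replacing $\sigma_{j_n}$ with $\sigma_{n+1}$. These tuples have the same color, and thus the same position $i_n$.

There are only finitely many possibilities for each $(H_n,E_n)$. By König's lemma, there is an infinite sequence $(H_n,E_n)_{n\ge1}$ all of whose finite prefixes arise as above. Label each level $n$ as in some realization of the first $n$ terms. Items 1–3 then hold throughout the tree.

By Item 1, the branches spell a perfect set. Given $k$ branches, choose a level $n$ on which the distinct ones have separated, and let $\bar a$ be their nodes there. By Item 3, all later blocks have type $E_n(\bar a)$. By Item 2, the body holds. ∎

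Lemmas 5 and 6 yield the second row of Table 1.

**Theorem 2.** *The Hanf number of $\forall^*$ HyperLTL is at most $\aleph_\omega$. If MA holds and $\mathfrak c>\aleph_\omega$, it is exactly $\aleph_\omega$.*

## 5 Lower Bounds for Stuttering and Contexts

In this section, we fix a computable ordinal $\alpha$ and construct sentences whose models stop at $\aleph_\alpha$. We first characterize this cardinal by conditions on finite sets. We then reduce these to conditions on pairs, which we finally express by stuttering or by contexts.

Code the ordinals up to $\omega+\alpha$ by a decidable set of numbers with a decidable order. A *grading* of a set $X$ is a partial map $g$ from finite repetition-free sequences over $X$ to these ordinals such that

1. $g$ is defined on all sequences of length at most one,
2. if $g(\bar zx)$ is defined, then $g(\bar z)$ is defined and $g(\bar zx)<g(\bar z)$, and
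3. if $g(\bar zx)$ and $g(\bar zy)$ are defined and $x\ne y$, then $g(\bar zxy)$ or $g(\bar zyx)$ is defined.

A map is a grading if and only if its restriction to each finite subset of $X$ is one. An *embedding* of graded sets is an injection that preserves both the values of $g$ and undefinedness.

**Lemma 7.** *A set $X$ has a grading if and only if $|X|\le\aleph_\alpha$.*

*Proof.* Given $g$, let $D(\bar z)$ be the set of $x$ for which $g(\bar zx)$ is defined. Distinct $x,y\in D(\bar z)$ satisfy $y\in D(\bar zx)$ or $x\in D(\bar zy)$. We bound $|D(\bar z)|$ by induction on $g(\bar z)$. If $g(\bar z)=n<\omega$, then $|D(\bar z)|\le2^n-1$, since a tournament with out-degrees at most $d$ has at most $2d+1$ vertices. If $g(\bar z)=\omega+\beta$, then $|D(\bar z)|\le\aleph_\beta$ by Lemma 1. Finally, $X=D(\varepsilon)$.

Conversely, put $D(\varepsilon)=X$. Recursively, well-order $D(\bar z)$ in order type $|D(\bar z)|$, and for $x\in D(\bar z)$ let $D(\bar zx)$ be the set of predecessors of $x$. Put $g(\bar z)=n$ if $|D(\bar z)|=n$ is finite, and $g(\bar z)=\omega+\beta$ if $|D(\bar z)|=\aleph_\beta$. This is a grading. ∎

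A *limit graph* is a graph on $\{0,1\}^\omega$ given by a decidable symmetric relation, called *clashing*, between finite words of equal length. Two distinct sequences are adjacent if their prefixes of length $m$ clash for only finitely many $m$.

**Lemma 8.** *Some limit graph has no clique larger than $\aleph_\alpha$, and has a clique of size $\aleph_\alpha$ if MA holds and $\aleph_\alpha<\mathfrak c$.*

*Proof.* An *entry* consists of a *frame* $(M,f^0,f^1)$ and an element $v\in M$. Here, $M$ is a finite graded subset of $\mathbb N$, and $f^0,f^1$ are finite partial maps on $\mathbb N$. Two sequences of entries, with elements $v_m$ and $v'_m$, *match at* $m\ge1$ if

- they have the same frame at $m-1$ and the same frame at $m$,
- $v_{m-1}\ne v'_{m-1}$, and
- for some $b\in\{0,1\}$, the map $f^b_m$ embeds $M_{m-1}$ into $M_m$ and sends $v_{m-1}$ to $v_m$ and $v'_{m-1}$ to $v'_m$.

Number the entries computably, and code $n_0n_1\cdots$ by $0^{n_0}10^{n_1}1\cdots$. Two binary words clash if, for some $m\ge1$, their last position is the first one by which both have completed entry $m$, and they do not match at $m$. Thus, two codes are adjacent if and only if they match at all but finitely many $m$. Only countably many binary sequences are not codes, so we may ignore those.

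Let $X$ be an infinite clique, and let $F\subseteq X$ be finite with $|F|\ge2$. For all large $m$, all pairs from $F$ match at $m$. For $u\in F$, consider the set of $b$ such that $f^b_m$ embeds $M_{m-1}$ into $M_m$ and sends $v_{m-1}(u)$ to $v_m(u)$. These subsets of $\{0,1\}$ intersect pairwise, so they have a common element. Hence, the grading of $F$ pulled back from $M_m$ along the injection $u\mapsto v_m(u)$ is eventually constant. The limits are compatible with restriction, so they define a grading of $X$. By Lemma 7, $|X|\le\aleph_\alpha$.

For the large clique, fix a grading of $\omega_\alpha$. A condition consists of a finite nonempty $w\subseteq\omega_\alpha$, a length $\ell$, frames for all $m\le\ell$, and maps $v_m\colon w\to M_m$, where $v_\ell$ is an isomorphism. An extension retains these data. Moreover, for each of its new levels $m$, one of the maps $f^b_m$ must embed $M_{m-1}$ into $M_m$ and satisfy $f^b_m\circ v_{m-1}=v_m$ on the old set $w$.

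Suppose two conditions, with maps $v_m$ on $w$ and $v'_m$ on $w'$, have the same length and frames and agree on $w\cap w'$. Take any finite $w''\supseteq w\cup w'$, and give its new elements arbitrary values up to level $\ell$. Choose an isomorphism $v_{\ell+1}$ from $w''$ onto a graded set $M_{\ell+1}\subseteq\mathbb N$, and put
$$f^0_{\ell+1}=v_{\ell+1}\circ v_\ell^{-1},\qquad f^1_{\ell+1}=v_{\ell+1}\circ (v'_\ell)^{-1},$$
where the inverses map into $w$ and $w'$, respectively. This is a common extension, so the order is ccc by the $\Delta$-system lemma.

Taking two copies of one condition shows that we can densely add any element and exceed any length. A filter meeting these dense sets assigns a sequence of entries to each $\xi<\omega_\alpha$. Two such sequences match at all levels beyond a condition of the filter that contains both indices. In particular, they are distinct and adjacent. ∎

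It remains to express a limit graph by a $\forall^2$ sentence. A universal sentence cannot ask for auxiliary traces. Also, stuttering cannot shift a trace against itself, since two pointers at the same position of one trace always move together. We therefore give all traces a common background and one private token per row. The different positions of two tokens pull the pointers apart.

**Lemma 9.** *For every limit graph, there are a $\forall^2$ HyperLTL$_S$ sentence and a $\forall^2$ HyperLTL$_C$ sentence whose infinite models have exactly the same cardinalities as the infinite cliques.*

*Proof.* **Instructions.** A token occupies a cell $j\in\mathbb N$. An *instruction* is a finite word over $\{\mathit{stay},\mathit{hot},\mathit{go},\mathit{fork}\}$ that labels the first cells. All other cells are labeled $\mathit{stay}$. When the instruction is executed, a token on $\mathit{stay}$ or $\mathit{hot}$ remains in place, a token on $\mathit{go}$ moves one cell to the right, and a token on $\mathit{fork}$ may do either.

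We define a computable sequence of instructions in rounds $m=0,1,\dots$. At the start of round $m$, the cells below $2^m$ represent the binary words of length $m$ in lexicographic order. The round has two parts.

1. For each clashing pair of distinct words of length $m$, one instruction labels their two cells $\mathit{hot}$ and all others $\mathit{stay}$.
2. For $j=2^m-1,\dots,0$, there follows the instruction $\mathit{stay}^j\,\mathit{fork}\,\mathit{go}^{2^{m+1}-2-j}$.

A token starting the round on $j<2^m$ ends it on $2j$ or $2j+1$, and two such tokens keep their strict order throughout the round. Any other token starting below $2^{m+1}$ also ends below $2^{m+1}$, and the remaining tokens do not move.

So, wherever and whenever a token starts, it eventually *follows* a unique $u\in\{0,1\}^\omega$: at the start of every late round, it represents a prefix of $u$. Tokens following distinct $u,u'$ are simultaneously on $\mathit{hot}$ cells only finitely often if and only if $u$ and $u'$ are adjacent.

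Run a machine that prints the instructions letter by letter, and let $I_n$ be the instruction completed at step $n$, or the empty word if there is none. We may assume that none is completed before step $2$. Then $|I_n|\le n$, and $I_n$ is computable in space $O(n)$. By tape compression, there is a deterministic one-tape machine that, started on $n\ge2$ blank cells with both ends marked, stays on these cells and halts with $I_n$ on its tape.

**Traces.** A trace is a sequence of *rows*. Each row consists of a separator $\#$ followed by tape cells, each holding a tape symbol and possibly a state. A proposition $\mathit{odd}$ changes its value exactly at the separators. A flag holds throughout those rows that contain the halting state. In such rows, the tape gives the labels of the cells. In all other rows, every cell has the label $\mathit{stay}$. These data form the *background*.

There are two further propositions. The first, $\mathit{tok}$, marks exactly one tape cell in each row. The second, $\mathit{seen}$, holds from that cell to the end of the row. An LTL formula $\mathit{wf}(x)$ expresses this format and requires that infinitely many rows are initial configurations. The *canonical* background lists the computations of the machine for $n=2,3,\dots$, one configuration per row.

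We use two synchronous formulas. The formula $\mathit{step}$ is evaluated with $y$ on the separator of a row and $x$ on the separator of the next row. If the row of $y$ is halting, it says that the row of $x$ is an initial configuration with one more cell. Otherwise, it says that both rows have equal length and that each cell of $x$ results from the corresponding three cells of $y$ by the transition rule. Both cases are local checks followed by an end-of-row test, so they can be written with $\mathbf X$ and $\mathbf U$.

The formula $\mathit{move}$ is evaluated with $x$ on its token and $y$ on the separator of the same row. It is
$$\mathit{move}=\bigvee_{\lambda}\Big(\lambda_x\wedge\mathbf X\big(\neg\#_y\ \mathbf U\ (\#_y\wedge\mu_\lambda)\big)\Big),$$
where $\lambda$ ranges over the labels and
$$\mu_{\mathit{stay}}=\mu_{\mathit{hot}}=\mathit{tok}_x,\qquad\mu_{\mathit{go}}=\mathbf X\,\mathit{tok}_x,\qquad\mu_{\mathit{fork}}=\mathit{tok}_x\vee\mathbf X\,\mathit{tok}_x.$$
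While $y$ crosses its row, $x$ advances to the same cell of the next row. So, on the canonical background, $\mathit{move}$ says that the token of $x$ obeys its label.

**The sentence.** Let $\mathit{left}(x,y)$ be
$$\begin{aligned}\mathbf{FG}\Big(\mathit{tok}_x\to\big[\,&\neg \mathit{seen}_y\ \wedge\ \neg\big(\mathit{hot}_x\wedge(\neg \mathit{tok}_y\,\mathbf U\,(\mathit{tok}_y\wedge \mathit{hot}_y))\big)\\ &\wedge\ \mathbf X_{\{\mathit{seen}\}}\big(\mathbf X_{\{\mathit{seen}\}}\mathit{move}\wedge\mathbf X_{\{\mathit{odd}\}}\mathit{step}\big)\big]\Big).\end{aligned}$$
The first line says that, eventually, the token of $x$ is strictly left of that of $y$ in each row, and the two are not both on $\mathit{hot}$ cells.

For the second line, note that the $\{\mathit{seen}\}$-changepoints are the separators and the tokens, while the $\{\mathit{odd}\}$-changepoints are the separators. If both pointers start at the position of the token of $x$ in row $i-1$, they move as follows.

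| After | Pointer of $x$ | Pointer of $y$ |
|---|---|---|
| $\mathbf X_{\{\mathit{seen}\}}$ | separator of row $i$ | its token in row $i-1$ |
| $\mathbf X_{\{\mathit{seen}\}}\mathbf X_{\{\mathit{seen}\}}$ | its token in row $i$ | separator of row $i$ |
| $\mathbf X_{\{\mathit{seen}\}}\mathbf X_{\{\mathit{odd}\}}$ | separator of row $i+1$ | separator of row $i$ |

Thus, the second line checks the background and the token of $x$ between rows $i$ and $i+1$, for all large $i$. Let $\mathit{same}$ say that the current background letters of $x$ and $y$ coincide. Our HyperLTL$_S$ sentence is
$$\forall x.\forall y.\ \mathit{wf}(x)\wedge\mathbf G\,\mathit{same}\wedge\big(\mathbf G(\mathit{tok}_x\leftrightarrow \mathit{tok}_y)\vee \mathit{left}(x,y)\vee \mathit{left}(y,x)\big).$$

**Correctness.** Given a clique, take for each member $u$ the trace with the canonical background whose token starts on cell $0$ and follows $u$. If $u$ is lexicographically smaller than $u'$, their traces satisfy $\mathit{left}$. So we obtain a model of the same size.

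Conversely, consider an infinite model. All its traces have the same background, and any two distinct ones satisfy $\mathit{left}$ in some order. Hence, $\mathit{step}$ holds from some row on. Since an initial configuration occurs after that row, a suffix of the background is a suffix of the canonical one.

All traces but at most one occur as the first argument of $\mathit{left}$. The token of each such trace eventually obeys the instructions, so it follows some $u$. Distinct traces have different tokens in all late rows, so they follow distinct sequences. By the first line of $\mathit{left}$, these sequences are adjacent. They form a clique of the same size as the model.

**Contexts.** For a proposition $p$ and a variable $z$, let
$$N^p_z(\chi)=\langle z\rangle\big((p_z\leftrightarrow\mathbf Xp_z)\ \mathbf U\ (\neg(p_z\leftrightarrow\mathbf Xp_z)\wedge\mathbf X\chi)\big).$$
This advances $z$ alone to the next change of $p$. If $p$ changes infinitely often on both traces, then $\mathbf X_{\{p\}}\chi$ is equivalent to $N^p_x(N^p_y(\langle x,y\rangle\chi))$ in any context containing $x$ and $y$. The formula $\mathit{wf}$ guarantees this for $\mathit{seen}$ and $\mathit{odd}$. Replacing the stuttering operators accordingly yields an equivalent HyperLTL$_C$ sentence. ∎

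With quantifier alternation, a model can store a grading directly, and MA is not needed.

**Lemma 10.** *Some HyperLTL sentence has models of exactly the infinite cardinalities $\kappa\le\min(\aleph_\alpha,\mathfrak c)$.*

*Proof.* We use the known encoding of arithmetic by traces [8]. Tags distinguish three kinds of traces. A *number trace* has one marked position. A *table trace* has one occurrence of each of three markers and is tagged as addition or multiplication. A *set trace* encodes an arbitrary subset of $\mathbb N$ by one proposition. All unused propositions are false.

Zero, successor, order and membership are expressible by LTL formulas on these traces. We require that the number traces contain zero and are closed under successor. We also require that the triples on the table traces obey the recursive definitions of addition and multiplication. This determines the countably many number and table traces. Now every first-order statement about $(\mathbb N,+,\cdot,<)$ and the family $\mathcal X$ of encoded sets translates into HyperLTL. No quantifier occurs under a temporal operator, so the result can be put into prenex form.

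Fix a standard injective coding of pairs $(\bar z,\beta)$ by subsets of $\mathbb N$, where $\bar z$ is a finite sequence of subsets of $\mathbb N$ and $\beta\le\omega+\alpha$. Being a code and comparing components of codes are arithmetical. Hence, a first-order statement says that $\mathcal X$ codes the graph of a grading of $X$, the set of those $z$ that occur as sequences of length one. Then $|\mathcal X|+\aleph_0=|X|+\aleph_0$, and Lemma 7 completes the proof. ∎

Combining Lemmas 8–10 gives the lower bounds in the last two rows of Table 1.

**Theorem 3.** *Let $\alpha$ be computable.*

1. *Each of HyperLTL$_S$ and HyperLTL$_C$ has a $\forall^2$ sentence with no model larger than $\aleph_\alpha$, and with a model of size $\aleph_\alpha$ if MA holds and $\aleph_\alpha<\mathfrak c$.*
2. *Some HyperLTL sentence has largest model size $\min(\aleph_\alpha,\mathfrak c)$.*

**Remark 2.** For $\alpha\ge2$, Item 1 needs some assumption beyond $\aleph_\alpha<\mathfrak c$. After adding many Cohen reals to a model of the continuum hypothesis, every Borel relation containing a square $X\times X$ with $|X|=\aleph_2$ contains a perfect square [19]. Quantifier-free bodies define Borel relations.

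## 6 An Upper Bound for GHyLTL$_{S+C}$

In this section, we show under (H) that the computable ordinals in Theorem 3 are the limit, even for the full logic. We associate with a sentence a countable set of finite patterns. Either some pattern can be split forever, which gives a model of size $\mathfrak c$, or a computable rank bounds the size of all models.

Fix a GHyLTL$_{S+C}$ sentence $\varphi$. The relation "$i'$ is the $j$-th $\Gamma$-changepoint after (before) $i$ on $x$" is arithmetical in $x$. So, writing out the semantics with number variables for the pointers yields an equivalent two-sorted first-order sentence. Its sorts are $(\mathbb N,+,\cdot,<)$ and the traces of the model. It has atoms $p(x,i)$, and no equality between traces. Let $\forall\bar\imath\,\forall\bar x.\,\theta$ be its Skolem normal form.

For a nonempty linear order $X$, the *trace terms* over $X$ are the elements of $X$ and the expressions $f(\bar n,\bar\tau)$. Here, $f$ is a trace-valued Skolem function, $\bar n$ are numerals, and $\bar\tau$ are trace terms. The *queries* over $X$ are

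- $f(\bar n,\bar\tau)$, for number-valued Skolem functions $f$,
- $p(\tau,n)$, for $p\in\mathrm{AP}$, and
- $\mathit{diff}(\xi,\eta)$, for $\xi<\eta$ in $X$.

A *valuation* answers the queries by numbers or truth values, as appropriate. It is *correct* if every instance of $\theta$ by numerals and trace terms is true, and all $\xi<\eta$ differ in some proposition at position $\mathit{diff}(\xi,\eta)$. Checking one of these requirements consults only finitely many queries.

**Lemma 11.** *For infinite $X$, a model of size at least $|X|$ yields a correct valuation over $X$, and a correct valuation over $X$ yields a model of size $|X|$.*

*Proof.* Given a model, interpret the elements of $X$ by distinct traces and choose Skolem functions. Conversely, a correct valuation turns the trace terms into a model of the first-order sentence. As there is no equality between traces, we may replace each term by the trace that the valuation assigns to it. There are $|X|$ terms, and the elements of $X$ receive distinct traces. ∎

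The size of a query is its number of symbols, where numerals are unary and each element of $X$ is one symbol. For $n\ge1$, an *$n$-pattern* is an assignment of answers to the finitely many queries over $[n]$ of size at most $n$, such that these answers do not already violate a requirement. The set of patterns is arithmetical. A correct valuation induces an $n$-pattern on each $n$-element subset of $X$, enumerated in increasing order.

For $i\le n$, an $(n+1)$-pattern $Q$ is an *$i$-split* of an $n$-pattern $P$ if $Q$ extends the copies of $P$ under both increasing injections $[n]\to[n+1]$ that omit $i$ or $i+1$. The *kernel* is the largest set $\mathcal K$ of patterns such that every $n$-pattern in $\mathcal K$ has an $i$-split in $\mathcal K$ for each $i\le n$.

**Lemma 12.** *If the kernel is nonempty, then $\varphi$ has a model of size $\mathfrak c$.*

*Proof.* Start with a pattern of the kernel and split repeatedly within the kernel, obtaining an $n$-pattern $P_n$ for every large $n$. An $i$-split gives node $i$ the children $i$ and $i+1$, and gives every other node one child, preserving the order. Choose the splits so that every node has a descendant that is split. The set $X$ of branches, ordered from left to right, has size $\mathfrak c$.

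Given a query over $X$, replace each branch in it by its node on level $n$ and consult $P_n$. Once the branches in the query have separated and $n$ exceeds its size, the answer no longer changes. Indeed, their nodes on the next level do not include two siblings, so they lie in the image of one of the two injections. The limit valuation is correct, since any violation would appear in some $P_n$. Now apply Lemma 11. ∎

**Lemma 13.** *Assume (H). If the kernel is empty, then there is a computable $\alpha$ such that all models of $\varphi$ have size at most $\aleph_\alpha$.*

*Proof.* The patterns outside the kernel are generated by a positive arithmetical induction: add an $n$-pattern $P$ once, for some $i\le n$, all its $i$-splits have been added. By Spector's boundedness theorem, such an induction closes at a computable ordinal whenever its least fixed point is hyperarithmetical (see [16]). Here, the fixed point is the set of all patterns.

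So there is a computable $\delta$, and each pattern $P$ has a rank $\rho(P)<\delta$ and an index $i(P)$, such that all $i(P)$-splits of $P$ have smaller rank. These data are the same in the ground model of (H), where we now work.

Let $\alpha=\omega\cdot(\delta+1)$ and $\kappa=\aleph_{\alpha+1}$, and recall that ccc forcing preserves cardinals. If the lemma fails for $\alpha$, then by Lemma 11 some condition forces that a name $\dot v$ is a correct valuation over $\kappa$. Work below that condition. For finite nonempty $w\subseteq\kappa$, let $d(w)$ be the set of patterns $P$ such that some condition forces $\dot v$ to induce $P$ on $w$. Each $d(w)$ is nonempty, and $d$ takes at most $2^{\aleph_0}=\aleph_1$ values.

We prove the following by induction on $\beta$, for all $n\ge1$ simultaneously.

> If $W\subseteq\kappa$ has size at least $\aleph_{\omega\cdot(\beta+1)}$ and $d$ has the constant value $d_n$ on the $n$-element subsets of $W$, then all patterns in $d_n$ have rank at least $\beta$.

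Suppose $P\in d_n$ has rank $\beta'<\beta$, and let $\mu=\aleph_{\omega\cdot(\beta'+1)}$. Under GCH, the Erdős–Rado theorem gives $\mu^{+(n+1)}\to(\mu^+)^{n+1}_\mu$. Hence, $d$ has a constant value $d_{n+1}$ on the $(n+1)$-element subsets of some $W'\subseteq W$ of size $\mu^+$. By the induction hypothesis, all patterns in $d_{n+1}$ have rank at least $\beta'$.

Choose $n$-element sets $w_\xi\subseteq W'$, for $\xi<\omega_1$, that differ exactly in their $i(P)$-th element. For each, choose a condition forcing that its pattern is $P$. By ccc, the conditions for some $\xi\ne\eta$ are compatible. Take a common extension that decides the pattern $Q$ of $w_\xi\cup w_\eta$. Then $Q\in d_{n+1}$ is an $i(P)$-split of $P$, so $\rho(Q)<\beta'$. This contradiction completes the induction.

Finally, $d$ is constant on the singletons of some set of size $\kappa$. Taking $n=1$ and $\beta=\delta$ yields a pattern of rank at least $\delta$, which is impossible. ∎

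Lemmas 12 and 13 complete Table 1.

**Theorem 4.** *Assume (H). Every GHyLTL$_{S+C}$ sentence has a model of size $\mathfrak c$, or has only models of size at most $\aleph_\alpha$ for some computable $\alpha$.*

*If also $\mathfrak c\ge\aleph_{\omega_1^{CK}}$, then HyperLTL, HyperLTL$_S$, HyperLTL$_C$ and GHyLTL$_{S+C}$ have Hanf number $\aleph_{\omega_1^{CK}}$. If MA holds as well, so do the $\forall^2$ fragments of HyperLTL$_S$ and HyperLTL$_C$.*

The same lemmas extend the complexity bound of [17] to models of the largest possible size.

**Corollary 1.** *Assume (H) and $\mathfrak c\ge\aleph_{\omega_1^{CK}}$. Deciding whether a GHyLTL$_{S+C}$ sentence has a model of size $\mathfrak c$ is $\Sigma^1_1$-complete.*

*Proof.* Such a model exists if and only if the kernel is nonempty, which is a $\Sigma^1_1$ property of $\varphi$. For hardness, a HyperLTL sentence is satisfiable if and only if it has a model of size $\mathfrak c$ after adding an unused proposition to $\mathrm{AP}$. HyperLTL satisfiability is $\Sigma^1_1$-hard [8]. ∎

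## 7 Conclusion

We have determined, under the assumptions in Table 1, how far the countable-model theorem for GHyLTL$_{S+C}$ can be reversed. For synchronous universal sentences, $\aleph_2$ traces (two quantifiers) or $\aleph_\omega$ traces (any number) always yield a perfect model. In the usual model of MA with a large continuum, two universal quantifiers with stuttering or with contexts already have the Hanf number of the full logic. There, asynchrony leaves the size of the smallest models unchanged but has a large effect on the largest ones.

We leave open the exact Hanf number of $\forall^k$ HyperLTL for fixed $k\ge3$, and whether (H) can be removed from Theorem 4. The latter is an effective counterpart of Shelah's question whether $\lambda_{\omega_1}(\aleph_0)=\aleph_{\omega_1}$ [19].
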